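\documentclass[pra,twocolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\newcommand{\tO}{\widetilde O}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{On the optimal speed of quantum reinforcement learning in episodic Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A central question of quantum reinforcement learning is how much faster a quantum agent can learn an unknown environment by acting in it.
For a Markov decision process with $S$ states, $A$ actions and a fixed horizon, a classical agent needs on the order of $SA/\varepsilon^2$ episodes to find an $\varepsilon$-optimal policy.
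Known quantum algorithms either use a simulator that can be placed in any state, or have a complexity that grows as $S^2A$.
In this paper, we determine the quantum complexity without a simulator.
We construct an agent with local update rules that needs $\tO(S\sqrt A\,H^2/\varepsilon)$ coherent episodes in any environment with horizon $H$ and values in $[0,1]$.
Its regret is $\tO(S\sqrt A\,H^2)$ and grows only polylogarithmically with time.
Lower bounds show that the dependence on $S$, $A$ and $\varepsilon$ is optimal up to logarithms.
Thus, at fixed horizon, a quantum agent that has to find its own way to every state learns essentially as fast as one that can be placed there.
\end{abstract}

\maketitle

\section{Introduction}

Quantum reinforcement learning (RL) asks whether agents that use quantum effects learn faster than those that do not.
Much of the work on this question grew out of projective simulation (PS) \cite{Bri12}, a model of an embodied agent whose memory is a network with locally updated weights.
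Quantum walks can shorten the deliberation of such an agent \cite{Pap14}.
If the interaction with the environment is also coherent, the number of episodes can be reduced in certain classes of environments \cite{Dun16}, and this effect has been demonstrated experimentally \cite{Sag21}.

The standard test of an RL method is its behavior in an arbitrary Markov decision process (MDP).
Boyajian, Clausen, Trenkwalder, Dunjko and Briegel \cite{Boy20} proved that a classical variant of PS converges to the optimal policy in episodic MDPs with discount factor below $1/3$.
Their theorem gives no rate, and so it leaves open the question that motivates the model: how fast can a quantum agent converge in a general episodic MDP?

Consider $S$ states, $A$ actions and a fixed horizon.
Classically, $\widetilde\Theta(SA/\varepsilon^2)$ episodes are needed for an $\varepsilon$-optimal policy, and the optimal regret over $T$ episodes is $\widetilde\Theta(\sqrt{SAT})$ \cite{Aza17,Dom21}.
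The quantum answer is known if the agent has a \emph{generative model}, that is, a simulator that can be queried at any superposition of states and actions.
In that case it is $\widetilde\Theta(S\sqrt A/\varepsilon)$ \cite{Wan21}; see Refs.~\cite{Amb25,Dor26} for extensions and improvements.
An embodied agent has no such simulator.
It starts where the environment starts it, and it reaches most states with a small and unknown probability.
For this setting, Zhong \emph{et al.} \cite{Zho24} and Ganguly \emph{et al.} \cite{Gan23} obtained regret polylogarithmic in $T$, following work on bandits \cite{Wan23}.
The tabular bound of Ref.~\cite{Zho24} is proportional to $S^2A$, so it gains nothing in $A$ and loses a factor $S$ against the classical sample complexity.
Ambainis, Doriguello and Lim \cite{Amb25} improve the dependence on $S$ and $A$ in a hybrid model, in which the agent periodically receives regret-free access to a generative model.

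In this work, we remove the generative model.
We give an agent with regret $\tO(S\sqrt A\,H^2)$ that finds an $\varepsilon$-optimal policy in $\tO(S\sqrt A\,H^2/\varepsilon)$ episodes, where $H$ is the horizon.
We prove matching lower bounds in $S$, $A$ and $\varepsilon$.
The agent converges for every discount factor below one.
It shares with PS the locality of its updates, but it does not use the PS update rule.
We do not determine the optimal power of $H$.

The proof rests on three observations.
First, the mean of a quantity recorded at a randomly reached state is a sum over states.
Once this mean is converted into a phase, the resulting gate is a tensor product, and every state can run its own Grover search on the same episodes.
Second, replaying earlier behavior over all dyadic time scales gives each state a number of queries proportional to how often it is reached, although this frequency is unknown and keeps changing.
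Third, if actions are drawn at random among the promising ones, only $\tO(SH)$ searches are ever needed.

Several ingredients come from earlier work.
The conversion of means into phases is due to Gily\'en, Arunachalam and Wiebe \cite{GAW19}.
Together with Jordan's method \cite{Jor05}, it has been used to estimate many means at once \cite{Ape21,Cor22} and to estimate policy gradients \cite{Jer23}.
Our search at a single state uses variable precision, as in quantum best-arm identification \cite{WYLC21}.
Upper and lower value functions appear in Ref.~\cite{McM05}, and counting successful value updates is the method of delayed Q-learning \cite{Str06}.
That a random candidate tends to outlast half of its competitors is a familiar fact, used for example in minimum finding \cite{Dur96}.

Section~\ref{sec:mdp} fixes the model and Sec.~\ref{sec:agent} describes the agent.
Section~\ref{sec:conv} states the results and contains the core of the proof.
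The quantum subroutines, the count of searches and the lower bound are treated in the appendices.

\section{Markov Decision Processes}\label{sec:mdp}

\subsection{Episodes and value functions}

The environment has $S$ non-terminal states, one terminal state and $A\ge2$ actions.
Action $a$ in state $s$ yields a reward $r$, from a finite subset of $[0,1]$, and a next state $s'$, with unknown probability $p(s',r|s,a)$.
Every episode starts in a state $s_0$.
A random start is covered by adding one state.

A policy $\pi$ may depend on the history of the episode.
Its value $v_\pi(s)$ is the expected total reward from $s$, and $v_*=\max_\pi v_\pi$.
We assume that $v_*\le1$, and that the expected number of steps until termination is at most a known integer $H$, from every state and under every policy.
Discounted problems are reduced to this form in Sec.~\ref{sec:disc}.

All functions on states are taken to vanish at the terminal state.
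For such a function $F$, let
\begin{equation}
Q_F(s,a)=\E[\,r+F(s')\mid s,a\,].
\end{equation}
For a trajectory $s_0,a_0,r_0,s_1,\dots$ and a bounded stopping time $\tau$, telescoping gives
\begin{multline}\label{eq:tele}
F(s_0)-\E\Big[\sum_{h<\tau}r_h+F(s_\tau)\Big]\\
=\E\sum_{h<\tau}\big[F(s_h)-Q_F(s_h,a_h)\big].
\end{multline}
We write $\Delta(s,a)=v_*(s)-Q_{v_*}(s,a)\ge0$.

Let $T\ge2$ be the number of episodes available, and put $K=2H\lceil\log_2T\rceil$.
By Markov's inequality, an episode survives each stretch of $2H$ steps with conditional probability at most $1/2$.
Hence, under every policy,
\begin{equation}\label{eq:tail}
\Pr[s_K\text{ is not terminal}]\le 1/T .
\end{equation}
Our agent needs only the first $K+1$ transitions of an episode.
Cutting the episode there changes its expected reward by at most $1/T$.

\subsection{Quantum-accessible environments and regret}

We use coherent episodic access, as in Refs.~\cite{Dun16,Jer23,Zho24}.
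A \emph{policy register} holds the description of a deterministic policy.
An episode is a unitary $\mathcal O$, controlled by this register, such that
\begin{equation}\label{eq:oracle}
\mathcal O\ket\pi\ket0=\ket\pi\sum_{\bm w}\sqrt{{\Pr}_\pi(\bm w)}\,\ket{\bm w}\ket{\chi_{\pi,\bm w}} .
\end{equation}
Here $\bm w$ runs over the recorded trajectories from $s_0$, and the $\ket{\chi_{\pi,\bm w}}$ are arbitrary unit vectors.
Each use of $\mathcal O$ or $\mathcal O^\dagger$ counts as one episode.
Operations that do not depend on the environment, including the test of whether the workspace is in the state $\ket0$, are not counted.
Our upper bounds hold for every unitary satisfying Eq.~(\ref{eq:oracle}).
In particular, they assume no way of placing the environment in a chosen state.

Let $\pi_n$ have the distribution that a measurement of the policy register would give just before the $n$th episode.
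The expected regret is
\begin{equation}
\Reg(T)=\sum_{n=1}^T\E\big[v_*(s_0)-v_{\pi_n}(s_0)\big].
\end{equation}
This extends the usual definition, which is the one used in Ref.~\cite{Zho24}, linearly to superpositions of policies.
All episodes are charged, including the inverted ones.

\section{The Learning Agent}\label{sec:agent}

Fix a failure probability $\delta\le1/T$ and set
\begin{equation}
L=\Big\lceil C\ln\frac{SAHT}{\delta}\Big\rceil,\quad
\eta=\frac1{10K},\quad
\kappa=\frac{\sqrt A}{\eta},
\end{equation}
where $C$ is a sufficiently large absolute constant.
The notation $\tO$ hides a fixed polynomial in $L$.

\subsection{Local variables}

Each state stores an upper value $V(s)$, a lower value $W(s)$ and a \emph{safe action} $\sigma(s)$.
Its \emph{uncertainty} is $U(s)=V(s)-W(s)$.
A state is either \emph{searching} or \emph{active}, and an active state also stores a \emph{trial action} $b(s)$.
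Initially $V(s)=1$, $W(s)=0$, $\sigma(s)$ is arbitrary, and all states are searching.
We will show that
\begin{equation}\label{eq:inv}
W\le v_\sigma\le v_*\le V,\qquad W(s)\le Q_W(s,\sigma(s)).
\end{equation}

Actions are judged by the unknown quantities
\begin{equation}
\begin{aligned}
x(s,a)&=V(s)-Q_V(s,a),\\
y(s,a)&=V(s)-Q_W(s,a),\\
\ell(s,a)&=y(s,a)+U(s).
\end{aligned}
\end{equation}
Here $x$ measures by how much $a$ fails to justify the upper value, and $y$ bounds the loss from playing $a$ and then following $\sigma$.
Equation~(\ref{eq:inv}) implies
\begin{equation}\label{eq:xy}
x\le y,\qquad 0\le y\le1,\qquad y(s,\sigma(s))\le U(s).
\end{equation}
The \emph{promising} actions and their weights are
\begin{equation}
\begin{aligned}
\cB(s)&=\{a: x(s,a)\le2\eta\,\ell(s,a)\},\\
w(a)&=\varphi\big(x(s,a)/\ell(s,a)\big),\\
\varphi(z)&=\min\{1,e^{-L(z/\eta-1)}\}.
\end{aligned}
\end{equation}
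Thus $e^{-L}\le w(a)\le1$ on $\cB(s)$.
The weight of a set is the sum of the weights of its elements.

An active state has two \emph{defects}, both evaluated at $a=b(s)$:
\begin{equation}
g_1(s)=x-2\eta\ell,\qquad g_2(s)=(1-\eta)U(s)-y .
\end{equation}
If $g_1>0$, the trial action is no longer promising.
If $g_2>0$, it certifies a better lower value.

\subsection{Replay and the phase gate}

The agent works in rounds $t=1,2,\dots$.
A subscript $t$ refers to the variables at the start of round $t$.
The \emph{guide} of round $t$ plays $b_t(s)$ at active states.
It stops at the first step $\tau$ at which the state is searching or terminal, and at $\tau=K$ at the latest.
The agent remembers its guides.

Let $J$ be uniform on $\{0,\dots,2K-1\}$ and independent of the trajectory.
Let $\mu_t(s)$ be the probability, under the guide of round $t$, that $s_{J\wedge\tau}=s$.
Then
\begin{equation}\label{eq:mu}
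\begin{aligned}
\E\sum_{h<\tau}\one[s_h=s]&\le2K\mu_t(s),\\
\Pr[s_\tau=s]&\le2\mu_t(s).
\end{aligned}
\end{equation}

A \emph{block} is an interval of rounds $I=\{(i-1)k+1,\dots,ik\}$ whose length $k$ is a power of two.
Put $m_I(s)=\sum_{t\in I}\mu_t(s)\le k$.
For a list $\bm a=(a_s)_s$ of one action per state, the \emph{probing policy} of $I$ acts as follows.
\begin{enumerate}
\item It draws $t\in I$ uniformly, draws $J$, and follows the guide of round $t$ up to step $J\wedge\tau$.
\item If the state $s$ reached is not terminal, it plays $a_s$. We call this transition the \emph{probe}.
\item It follows the current safe policy $\sigma$ from then on.
\end{enumerate}
The probe occurs at $s$ with probability $m_I(s)/k$, whatever $\bm a$ is.
Let $\Loss(\bm a)\in[0,1]$ be $v_*(s_0)$ minus the value of this policy.

Each state has a quantum \emph{control register} with basis $\ket{a,f}$.
Here $a$ is an action, and $f(r,s')\in[-3,3]$ is taken from a finite list of known functions.
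Write $\bar f(s,a)=\E[f(r,s')|s,a]$.
The quantities $0$, $U$, $x$, $\ell$, $g_1$ and $g_2$ all have this form.
When it is not in use, the register rests in $\ket{\sigma(s),0}$.

\begin{lemma}\label{lem:gate}
With a fixed number $O(L)$ of episodes, the agent can apply, up to an error $\delta/(3T)$ in norm, the gate $G_I=\bigotimes_sG_s$, where
\begin{equation}\label{eq:gate}
G_s\ket{a,f}=\exp\Big(\frac{i\,m_I(s)\bar f(s,a)}{6k}\Big)\ket{a,f}.
\end{equation}
Each of these episodes has expected regret at most $4\E\Loss(\bm a)$, where $\bm a$ is distributed as the actions in the control registers.
\end{lemma}

The proof is in App.~\ref{app:gate}.
Because $G_I$ is a tensor product, different states can run independent quantum algorithms that share its applications.

\subsection{Local estimation and search}

For $0<\xi\le k$, standard phase estimation with $O(Lk/\xi)$ gates returns $m_I(s)\bar f(s,a)$ to within $\xi$, except with probability $e^{-2L}$.
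It uses $\ket{a,0}$ as the reference and takes a median of $O(L)$ repetitions.
No knowledge of $m_I(s)$ is needed.
The second local routine, constructed in App.~\ref{app:search}, looks for a promising action.

\begin{lemma}\label{lem:search}
There is a routine on the registers of $s$ that returns an action or the symbol $\bot$.
If Eq.~(\ref{eq:inv}) holds and $m_I(s)U(s)\ge\kappa$, it uses $\tO(k)$ gates and has the following properties.
\begin{enumerate}
\item[(a)] Except with probability $O(ALe^{-L})$, either it returns an action in $\cB(s)$, or it returns $\bot$ and $x(s,a)>\eta\,\ell(s,a)$ for all $a$.
\item[(b)] If $\mathcal D\subseteq\cB(s)$ and $w(\mathcal D)\le w(\cB(s))/2$, the output lies in $\mathcal D$ with probability at most $9/10$.
\item[(c)] Summed over its gates, the expectation of
\begin{equation}\label{eq:extra}
X_s=\frac{m_I(s)}k\,y(s,a_s)\,\one[a_s\ne\sigma(s)]
\end{equation}
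is $\tO(H\sqrt A)$, where $a_s$ is the action in the control register.
\end{enumerate}
\end{lemma}

\subsection{Update rules}

In round $t$, the agent \emph{replays} each block $I$ that ends at $t$, in order of increasing length.
An \emph{event} at $s$ is any change of its local variables.
A state takes part in the replay of $I$ if it has had no event since the start of the first round of $I$.
A replay has two stages, during which all variables are frozen.

\emph{Check stage.}
Each participating active state estimates $m_Ig_1$ and $m_Ig_2$.
Each participating searching state estimates $m_IU$, using its safe action.
All estimates have accuracy $\xi=1$, and the stage always runs for $\Theta(Lk)$ gates.

\emph{Search stage.}
Each searching state whose estimate is at least $\kappa+1$ runs the routine of Lemma~\ref{lem:search}.

The following updates are then applied.
\begin{enumerate}
\item[(U1)] If the estimate of $m_Ig_1$ is at least $2$, the state drops its trial action and becomes searching.
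\item[(U2)] Otherwise, if the estimate of $m_Ig_2$ is at least $2$, it sets $W(s)\leftarrow W(s)+\eta U(s)$ and $\sigma(s)\leftarrow b(s)$.
\item[(U3)] If a search returns an action, the state becomes active with this trial action.
\item[(U4)] If a search returns $\bot$, the state sets $V(s)\leftarrow V(s)-\eta U(s)$ and remains searching.
\end{enumerate}
We call (U2) and (U4) \emph{value updates}.
Each multiplies $U(s)$ by $1-\eta$, so that $0\le W(s)<V(s)\le1$ at all times.
When $T$ episodes have been spent, the agent stops and outputs $\sigma$.

\section{Convergence in Episodic MDPs}\label{sec:conv}

\subsection{Optimal speed of convergence}

\begin{theorem}\label{thm:upper}
In every MDP of Sec.~\ref{sec:mdp}, the agent of Sec.~\ref{sec:agent} has expected regret
\begin{equation}
\Reg(T)=\tO\big(S\sqrt A\,H^2\big).
\end{equation}
With probability at least $1-\delta$, its output satisfies
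\begin{equation}\label{eq:pac}
v_*(s_0)-v_\sigma(s_0)\le U(s_0)=\tO\Big(\frac{S\sqrt A\,H^2}{T}\Big).
\end{equation}
In particular, $\tO(S\sqrt A\,H^2/\varepsilon)$ episodes suffice for an $\varepsilon$-optimal policy.
\end{theorem}

The agent knows $U(s_0)$, so it also obtains a certificate of the quality of its policy.
The next theorem, proved in App.~\ref{app:lower}, shows that both bounds are tight up to logarithms for every fixed $H\ge2$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all $S,A\ge2$ and every quantum agent that uses $T$ episodes.
There is an MDP with $H=2$ in which its output $\hat\pi$ satisfies
\begin{equation}
\E[v_*(s_0)-v_{\hat\pi}(s_0)]\ge c\min\{1,S\sqrt A/T\},
\end{equation}
and one in which $\Reg(T)\ge c\min\{T,S\sqrt A\}$.
\end{theorem}

\subsection{Discounted and finite-horizon environments}\label{sec:disc}

Consider the setting of Ref.~\cite{Boy20}, with rewards in $[0,1]$ and an arbitrary discount factor $\gamma<1$.
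The agent multiplies rewards by $1-\gamma$ and, using its own coins, declares the episode finished after each step with probability $1-\gamma$.
This multiplies the discounted values by $1-\gamma$ and gives an MDP of our form with $H=\lceil1/(1-\gamma)\rceil$.
Hence
\begin{equation}
\tO\Big(\frac{S\sqrt A}{(1-\gamma)^3\varepsilon}\Big)
\end{equation}
episodes suffice for a policy whose discounted return is within $\varepsilon$ of the optimum.

Now restart the agent with $T=2,4,8,\dots$ and $\delta=1/T$.
By the Borel--Cantelli lemma, Eq.~(\ref{eq:pac}) almost surely fails only finitely often.
There are finitely many stationary deterministic policies, so almost surely all outputs from some point on are exactly optimal from the start.
If the initial distribution has full support, they are optimal at every state.

A time-dependent MDP with $S'$ states, $H$ steps and rewards in $[0,1]$ is covered by taking $S=S'H$ and dividing rewards by $H$.
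In the original units, the regret is $\tO(S'\sqrt A\,H^4)$.
The bound of Ref.~\cite{Zho24} is $\tO(S'^2AH^3)$, so we gain a factor $S'\sqrt A$ and lose a factor $H$.
The gain of $S'$ remains if each episode must use a classically specified randomized policy (see the end of App.~\ref{app:search}).

\subsection{Proof of Theorem \ref{thm:upper}}

We first analyze the ideal process, in which the gates $G_I$ are exact and $T$ full rounds are carried out.
Every round uses at least one episode, so this covers the actual run.

A \emph{fault} is a check estimate with an error larger than $1$, or a search outcome that violates the alternative in Lemma~\ref{lem:search}(a).

\begin{lemma}\label{lem:inv}
Until the first fault, Eq.~(\ref{eq:inv}) holds, and each state has at most $M=\lfloor\eta^{-1}\ln T\rfloor+1$ value updates.
\end{lemma}

\begin{proof}
The inequalities hold initially.
In (U4), every action has $x>\eta\ell\ge\eta U(s)$.
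The new $V(s)$ therefore exceeds $\max_aQ_V(s,a)\ge v_*(s)$.
In (U2) we have $m_Ig_2\ge1$, and hence $Q_W(s,b(s))\ge W(s)+\eta U(s)$.
Since $W$ only increases, $W(s)\le Q_W(s,\sigma(s))$ is preserved at all states.
Iterating this inequality gives $W\le v_\sigma$, because episodes terminate.

Before (U2) we have $U(s)\ge g_2\ge1/T$, and before (U4) we have $U(s)\ge\kappa/T\ge1/T$.
Each value update multiplies $U(s)$ by $1-\eta$, which gives the bound $M$.
\end{proof}

Every search started before the first fault thus meets the hypotheses of Lemma~\ref{lem:search}.
There are at most $2T$ replays, so a fault occurs with probability $O(STALe^{-L})\le\delta/3$.

Since $V$ only decreases and $W$ only increases, the following monotonicity holds.
\begin{quote}
(M) As long as $V(s)$ is unchanged, $x(s,a)$ does not decrease, and $y(s,a)$ and $\ell(s,a)$ do not increase.
\end{quote}
A single value update can spoil the trial actions of many states, so Lemma~\ref{lem:inv} alone allows a number of searches quadratic in $S$.
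The random choice of trial actions prevents this, as we prove in App.~\ref{app:count}.

\begin{lemma}\label{lem:count}
There is $n_{\max}=\tO(SH)$ such that the probability of a fault-free run with more than $n_{\max}$ searches is at most $\delta/3$.
\end{lemma}

Call a history \emph{regular} if it contains no fault and at most $n_{\max}$ searches.
The whole run is regular with probability at least $1-2\delta/3$.
Each use of (U1) follows a use of (U3), so a regular history has at most $SM+2n_{\max}=\tO(SH)$ events.

Let $g=\max\{g_1,0\}+\max\{g_2,0\}$, and define the \emph{charge} of round $t$ as
\begin{equation}
c_t=\E\Big[\sum_{h<\tau}g(s_h)+U(s_\tau)\Big],
\end{equation}
computed with the guide and the variables of round $t$.
We show that the total charge is small, and then that it controls both uncertainty and loss.

\begin{lemma}\label{lem:sum}
If the history is regular at the start of round $R$, then $\sum_{t\le R}c_t=\tO(S\sqrt A\,H^2)$.
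\end{lemma}

\begin{proof}
Write $g^{(t)}$ for $g$ at the start of round $t$.
By Eqs.~(\ref{eq:tail}) and (\ref{eq:mu}),
\begin{multline}\label{eq:split}
c_t\le2K\sum_{s\text{ active}}\mu_t(s)g^{(t)}(s)\\
+2\sum_{s\text{ searching}}\mu_t(s)U_t(s)+\frac1T .
\end{multline}
Fix $s$, and cut $\{1,\dots,R\}$ after each round that contains an event at $s$.
Let $[t_1,t_2]$ be one of the resulting intervals.
The set $[t_1,t_2-1]$ is a disjoint union of $O(\log T)$ blocks.
The state took part in the replay of each such block $I$, and no event resulted.

If $s$ is active, then $m_Ig_1<3$ and $m_Ig_2<3$ at the time of that replay.
By (M), the defects do not decrease between events at $s$.
Therefore $\sum_{t\in I}\mu_t(s)g^{(t)}(s)\le6$.

If $s$ is searching, no search was started, because every search ends in an event.
Therefore $\sum_{t\in I}\mu_t(s)U_t(s)=m_I(s)U(s)<\kappa+2$.

The remaining round $t_2$ contributes $O(K)$ to Eq.~(\ref{eq:split}), since $g\le2$.
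Each interval thus contributes $O((K+\kappa)\log T)=\tO(H\sqrt A)$.
The number of intervals, summed over states, is at most $S$ plus the number of events.
\end{proof}

\begin{lemma}\label{lem:round}
Until the first fault, $U_t(s_0)\le e\,c_t$.
Moreover, every list $\bm a$ that occurs in the replay of a block $I$ of length $k$ satisfies
\begin{equation}\label{eq:loss}
\Loss(\bm a)\le\frac1k\sum_{t\in I}\Big(14c_t+\frac1T\Big)+\sum_sX_s ,
\end{equation}
where the last sum runs over the states that are running a search.
\end{lemma}

\begin{proof}
Fix $t$ and omit it from the notation.
At an active state, evaluate $x$ and $y$ at the trial action, and put $\bar U=\E[U(s')|s,b(s)]=y-x$ and $\lambda=\max\{U,y\}$.
The definitions of the defects give
\begin{equation}
y\le\bar U+4\eta\lambda+g_1,\qquad U\le y+\eta\lambda+g_2 .
\end{equation}
Hence $(1-5\eta)\lambda\le\bar U+g$.
Since $5\eta=1/(2K)$,
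\begin{equation}\label{eq:rec}
\lambda\le\Big(1+\frac1K\Big)(\bar U+g),\qquad x\le\frac{\bar U}K+2g .
\end{equation}
Let $u_h=\E\,U(s_{h\wedge\tau})$.
Equation~(\ref{eq:rec}) implies
\begin{equation}
u_h\le\Big(1+\frac1K\Big)\big(u_{h+1}+\E[g(s_h)\one[h<\tau]]\big).
\end{equation}
As $u_K=\E\,U(s_\tau)$, it follows that $u_h\le e\,c_t$ for all $h$.
The case $h=0$ is the first claim.

Next apply Eq.~(\ref{eq:tele}) to $v_*$ and to $V$, and use $W\le v_*\le V$:
\begin{align}\label{eq:rollin}
\E\sum_{h<\tau}\Delta(s_h,a_h)&\le\E\Big[\sum_{h<\tau}x(s_h,a_h)+U(s_\tau)\Big]\nonumber\\
&\le(e+2)c_t .
\end{align}
Set $\lambda=U$ at searching states.
Equation~(\ref{eq:rec}) gives $\E[\lambda(s_h)\one[h<\tau]]\le2(e+1)c_t$, and Eq.~(\ref{eq:tail}) gives $\E\,\lambda(s_\tau)\le c_t+1/T$.
Hence
\begin{equation}\label{eq:stop}
\sum_s\mu_t(s)\lambda_t(s)=\E\,\lambda(s_{J\wedge\tau})\le(2e+3)c_t+\frac1T .
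\end{equation}

We split $\Loss(\bm a)$ at the probe, again by Eq.~(\ref{eq:tele}).
Since $\Delta\ge0$, the part before the probe is at most the average of Eq.~(\ref{eq:rollin}) over $t\in I$.
The rest equals
\begin{equation}
\sum_s\frac{m_I(s)}k\big[v_*(s)-Q_{v_\sigma}(s,a_s)\big],
\end{equation}
and each bracket is at most the current value of $y(s,a_s)$.
If $a_s=\sigma(s)$, then $y\le U(s)\le\lambda_t(s)$ for all $t\in I$.
If $s$ is a participating active state and $a_s=b(s)$, then $y\le\lambda_t(s)$ for all $t\in I$ by (M).
Every other term is one of the $X_s$.
Equations~(\ref{eq:rollin}) and (\ref{eq:stop}) now give Eq.~(\ref{eq:loss}), because $3e+5<14$.
\end{proof}

We can now complete the proof.
On a regular history, the replay of a block of length $k$ uses $\tO(k)$ episodes.
The first $R$ rounds therefore use $\tO(R)$ episodes, and the agent is stopped in a round $R$ with $T=\tO(R)$.
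Since $U(s_0)$ never increases, its final value is at most $(e/R)\sum_{t\le R}c_t$.
Lemma~\ref{lem:sum} and Eq.~(\ref{eq:inv}) give Eq.~(\ref{eq:pac}).

For the regret, we sum $\E\Loss(\bm a)$ over the at most $T$ gates of the actual run, conditioning on the classical history at the start of each stage.
Consider first the stages that start from a regular history.
A replay has $\tO(k)$ gates and each round lies in $O(\log T)$ blocks.
By Lemma~\ref{lem:sum}, the first term of Eq.~(\ref{eq:loss}) thus sums to $\tO(S\sqrt A\,H^2)$.
These stages start at most $n_{\max}+S$ searches, so by Lemma~\ref{lem:search}(c) the terms $X_s$ have an expected sum of the same order.
All other stages contribute at most $\delta T\le1$.

Finally, replacing the exact gates by those of Lemma~\ref{lem:gate} changes the state by at most $\delta/3$ in trace distance at any time.
The failure probability is then at most $\delta$, and the summed loss grows by at most $1$.
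By Lemma~\ref{lem:gate}, the regret is at most $O(L)$ times the summed loss.
This proves Theorem~\ref{thm:upper}.

\section{Conclusion}

We have determined, up to logarithms and for every fixed horizon, how fast a quantum agent can learn an episodic MDP by acting in it.
The number of episodes is $S\sqrt A/\varepsilon$, compared with $SA/\varepsilon^2$ classically.
The regret is $S\sqrt A$, compared with $\sqrt{SAT}$.
The speed-up is quadratic in the accuracy and in the number of actions, and there is none in the number of states.
It is achieved by an agent whose updates at a state use only the transitions out of that state and the values of its successors.

Two questions remain.
Our upper and lower bounds differ by a factor $H^2$, of which one factor $H$ comes from the number of value updates and one from the precision of each search.
We do not know whether either is necessary.
Also, our agent bootstraps from the values of successor states, whereas PS learns from sampled returns through glow.
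It would be interesting to know whether a glow-based quantum agent can reach the same rate.

\appendix

\section{Mathematical details of the convergence proof}

\subsection{Construction of the phase gate}\label{app:gate}

We use the following result on Hamiltonian simulation \cite{Low19,GSLW19}.
Let $\mathsf R$ be a Hermitian unitary on a system and a workspace, and let $\mathsf M=\langle0|\mathsf R|0\rangle$, where $\ket0$ is a state of the workspace.
For $0<\xi<1/2$, there is a circuit that applies $e^{i\mathsf M}$ to the system up to an error $\xi$ in norm.
It starts with the workspace and $O(1)$ extra qubits in $\ket0$.
It consists of $O(\log(1/\xi))$ controlled applications of $\mathsf R$ and of gates on the extra qubits, some of which are controlled on whether the workspace is in $\ket0$.

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
The system consists of all control registers.
Let $\mathsf P$ be the following circuit on a fresh workspace, controlled by $(a_s,f_s)_s$.
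It prepares a uniform superposition of $t\in I$ and $J$, writes the resulting deterministic probing policy into the policy register, and applies $\mathcal O$.
It then rotates a flag qubit.
If the probe went from $s$ to $s'$ with reward $r$, the flag is $1$ with probability $\frac12+\frac1{12}f_s(r,s')$.
If there was no probe, this probability is $\frac12$.

By the Markov property, the flag is $1$ with total probability
\begin{equation}
p=\frac12+\sum_s\frac{m_I(s)\bar f_s(s,a_s)}{12k}\in\Big[\frac14,\frac34\Big].
\end{equation}
Let $\mathsf Z$ be $+1$ on flag $1$ and $-1$ on flag $0$, and take $\mathsf R=\mathsf P^\dagger\mathsf Z\mathsf P$.
Then $\mathsf M$ is diagonal with entries $2p-1$, so $e^{i\mathsf M}=G_I$.
A controlled $\mathsf R$ needs only a controlled $\mathsf Z$ and costs two episodes.
This proves the first claim.

The circuit is block diagonal in the control registers, so for the second claim we may fix their basis state.
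Write $\mathsf P\ket0=\ket{\psi_0}+\ket{\psi_1}$ according to the flag.
The span of $\ket0$ and $\mathsf R\ket0$ is invariant under $\mathsf R$ and under $|0\rangle\langle0|$.
After each $\mathsf P$ and before each $\mathsf P^\dagger$, the workspace therefore lies in the span of $\ket{\psi_0}$ and $\ket{\psi_1}$.
These vectors have different flags and squared norms at least $1/4$.
Hence each value of the policy register has at most four times the probability that it has in $\mathsf P\ket0$.
Neither $\mathcal O$ nor the flag rotation changes this register, and the expected regret in $\mathsf P\ket0$ is $\Loss(\bm a)$.
\end{proof}

The same factor four bounds the probabilities of the recorded trajectories.
The agent thus does not hide costly behavior in rare branches that it later amplifies.

\subsection{Construction of the search}\label{app:search}

We use amplitude amplification in the following form \cite{BBHT98,BHMT02}.
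Let a circuit $\mathsf T$ accept with probability $\sin^2\theta$.
After $n$ iterations, the accepting and rejecting parts of $\mathsf T\ket0$ are multiplied by
\begin{equation}\label{eq:aa}
\frac{\sin(2n+1)\theta}{\sin\theta}\quad\text{and}\quad\frac{\cos(2n+1)\theta}{\cos\theta},
\end{equation}
both of modulus at most $2n+1$.
If $n$ is uniform on $\{0,\dots,N-1\}$ and $N\ge1/\sin2\theta$, a measurement accepts with probability at least $1/4$.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Omit $s$, and write $m=m_I(s)$, $\Lambda=2L/\eta$ and $\xi_i=2^{-i}k$.
Let $i_*$ be the least $i\ge0$ with $(\Lambda+1)\xi_i\le\kappa$.
The hypothesis gives $k\ge\kappa$, so $2^{i_*}=O(kL/\sqrt A)$ and $i_*=O(L)$.

The circuit $\mathsf T$ prepares a uniform superposition of actions $a$ and passes through levels $i=0,\dots,i_*$.
At level $i$ it computes, coherently and in fresh registers, estimates $\tilde x$ and $\tilde\ell$ of $mx(a)$ and $m\ell(a)$ with accuracy $\xi_i$.
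Once $\tilde\ell\ge\Lambda\xi_i$, all later levels are switched off, so that the control register rests during their gates.
The circuit then accepts with probability $\varphi(\tilde x/\tilde\ell)/2$, using the estimates of the stopping level.
If no level stops, it rejects.
The control register is loaded just before each gate and unloaded just after it.

The routine makes up to $4L$ runs of amplitude amplification with $N=\lceil\sqrt{3A}\rceil$.
It returns the action of the first accepting run, or $\bot$ if there is none.
The circuit $\mathsf T$ has $O(2^{i_*}L)$ gates, so the routine has $O(kL^3)$.

\emph{Acceptance probabilities.}
Fix $a$ and put $z=x/\ell\le1$.
In $\mathsf T\ket0$, all estimates are accurate except with probability $2(i_*+1)e^{-2L}\le e^{-L}/20$.
Suppose they are accurate.
Since $m\ell\ge mU\ge\kappa$, some level stops.
If $z\ge0$, then
\begin{equation}
\Big|\frac{\tilde x}{\tilde\ell}-z\Big|=\frac{|(\tilde x-mx)-z(\tilde\ell-m\ell)|}{\tilde\ell}\le\frac2\Lambda=\frac\eta L .
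\end{equation}
If $z<0$, then $\tilde x/\tilde\ell\le1/\Lambda\le\eta$.
In both cases $\varphi(\tilde x/\tilde\ell)$ is within a factor $e$ of $w(a)$.
The acceptance probability $p(a)$ of action $a$ therefore satisfies
\begin{equation}\label{eq:acc}
\begin{aligned}
&w(a)/6\le p(a)\le3w(a)/2&&\text{for }a\in\cB,\\
&p(a)\le3e^{-L}/2&&\text{for }a\notin\cB .
\end{aligned}
\end{equation}

\emph{Property (a).}
By Eqs.~(\ref{eq:aa}) and (\ref{eq:acc}), a run returns an action outside $\cB$ with probability $O(Ae^{-L})$.
If some action has $x\le\eta\ell$, then $1/(6A)\le\sin^2\theta\le1/2$, and so $N\ge1/\sin2\theta$.
In that case $\bot$ has probability at most $(3/4)^{4L}\le e^{-L}$.

\emph{Property (b).}
Given that an action is returned, its distribution is proportional to $p(a)$.
By Eq.~(\ref{eq:acc}), $p(\mathcal D)\le9\,p(\cB\setminus\mathcal D)$.

\emph{Property (c).}
Call level $i\ge1$ \emph{wasteful} if it is switched on although $m\ell(a)\ge2(\Lambda+1)\xi_i$.
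This requires an inaccurate estimate at level $i-1$, so it has probability at most $e^{-2L}$ in $\mathsf T\ket0$.
By Eq.~(\ref{eq:aa}), it has probability $O(Ae^{-2L})$ after every $\mathsf T$ and before every $\mathsf T^\dagger$.
The event depends only on $a$ and on the estimates of earlier levels, which serve only as controls from level $i$ on.
Its probability is therefore the same while level $i$ is being executed, forwards or backwards.

If level $i\ge1$ is not wasteful, then $X_s\le2(\Lambda+1)2^{-i}$, because $y\le\ell$.
The same bound holds at level $0$, since $X_s\le1$ always.
Level $i$ has $O(2^iL)$ gates, there are $O(L)$ levels, and $\mathsf T^{\pm1}$ is applied $O(L\sqrt A)$ times.
The expected sum of $X_s$ is thus
\begin{equation}
O(\sqrt A\,\Lambda L^3)+O(kL^3Ae^{-2L})=\tO(H\sqrt A).\qedhere
\end{equation}
\end{proof}

Amplitude amplification is the only step that needs a superposition of probe actions.
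One may instead take $\kappa=A/\eta$ and repeat $\mathsf T$ up to $6AL$ times, measuring the action and the estimates as they are produced.
Lemma~\ref{lem:search}, and hence Theorem~\ref{thm:upper}, then holds by the same proof with $A$ in place of $\sqrt A$.
In this variant, every gate uses a classically specified probing policy.

\subsection{The number of searches}\label{app:count}

A random promising action is likely to outlast half of the weight of its competitors.
The difficulty is that the order in which they drop out depends on the agent's own choices.
We handle this by a union bound over all possible evolutions of the value functions.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Record each value update by its state and its type, ordering simultaneous updates by state.
By Lemma~\ref{lem:inv}, a fault-free run produces a word of length at most $SM$ over $2S$ letters.
There are at most $(2S+1)^{SM}$ such words.

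Fix a word $\omega$.
Value updates are deterministic, so its prefix of length $j$ determines functions $V^j$ and $W^j$.
For the given MDP, it thus determines the sets $\cB^j(s)$ of promising actions.

Consider a search at $s$ that starts before the first fault, at a time when the word so far is the prefix of $\omega$ of length $j$.
For $a\in\cB^j(s)$, define the exit index
\begin{equation}
\iota(a)=\min\{i>j:a\notin\cB^i(s)\},
\end{equation}
with $\iota(a)=\infty$ if there is no such $i$ along $\omega$.
Let $\iota_*$ be the least value for which the actions with $\iota(a)\le\iota_*$ carry at least half of the current weight of $\cB^j(s)$.
Call the search \emph{early} if it returns an action $a\in\cB^j(s)$ with $\iota(a)<\iota_*$.
If $\cB^j(s)$ is empty, the search is not early.

For fixed $\omega$, the set of early outcomes is determined before the search starts, and it carries at most half of the weight.
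By Lemma~\ref{lem:search}(b), the search is early with conditional probability at most $9/10$.
Searches in the same stage are conditionally independent, since $G_I$ is a product, so we may reveal them one at a time.

Let $n_1$ and $n_2$ count the early and the remaining searches among those considered.
Since $0.9\cdot1.05+0.1\cdot0.5<1$, the product $1.05^{n_1}2^{-n_2}$ is a supermartingale.
By Markov's inequality and a union bound, with probability at least $1-\delta/3$ its final value satisfies
\begin{equation}\label{eq:mart}
1.05^{n_1}2^{-n_2}\le\frac3\delta(2S+1)^{SM}
\end{equation}
for all words at once.

Now take a fault-free run satisfying Eq.~(\ref{eq:mart}), and let $\omega$ be its own word.
Then $n_1+n_2$ is the total number of searches.
To bound $n_2$, fix $s$ and one of the at most $M+1$ periods in which $V(s)$ is constant.
At most one search in this period returns $\bot$.
By (M), the set $\cB(s)$ and the weights can only shrink during the period.

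Suppose a search that is not early returns $a$, so that $\iota(a)\ge\iota_*$.
The next search at $s$ can start only after (U1) has dropped $a$, and at that moment $a\notin\cB(s)$.
By then every action with exit index at most $\iota_*$ has left $\cB(s)$, so $w(\cB(s))$ has at least halved.
This weight never exceeds $A$, and it is at least $e^{-L}$ whenever a search returns an action.
The period thus contains at most $2+\log_2(Ae^L)=O(L)$ searches that are not early.

Hence $n_2=O(SML)$, and Eq.~(\ref{eq:mart}) gives $n_1=O(SML)$ as well.
Since $M=\tO(H)$, the lemma follows.
\end{proof}

\section{Lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} by an inner-product argument of the kind introduced by Ambainis \cite{Amb02}.

From $s_0$, every action leads without reward to one of $n=S-1$ states, chosen uniformly.
In such a state $s$, action $a$ ends the episode.
It gives reward $1$ with probability
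\begin{equation}
\sin^2\big(\pi/4+\alpha\one[a=z_s]\big),\qquad
\alpha=\min\Big\{\frac\pi4,\frac{n\sqrt A}{64T}\Big\},
\end{equation}
and reward $0$ otherwise.
The hidden labels $z_s$ are independent.
Each is $0$ with probability $1/2$, meaning that no action is better than the others, and is otherwise uniform on $\{1,\dots,A\}$.

The unitary $\mathcal O$ prepares the uniform superposition of $s$, computes the action, and rotates a reward qubit by the angle $\pi/4+\alpha\one[a=z_s]$.
Only this last rotation depends on $z$.

Defer all measurements of the agent, and let $\ket{\psi_z}$ be its final state.
Let $\Pi_{sa}$ project onto the pair $(s,a)$ in the registers that control the rotation.
Let $q_z(s,a)$ be the sum, over the $T$ rotations, of the probability of $\Pi_{sa}$ just before the rotation.
Then $\sum_{s,a}q_z(s,a)\le T$.

Suppose $z_s=0$, and let $z'$ differ from $z$ only in $z'_s=a$.
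The two rotations agree outside the range of $\Pi_{sa}$, and on this range they differ by at most $\alpha$ in norm.
One use, forwards or backwards, on states $\ket\phi$ and $\ket{\phi'}$ therefore changes their inner product by at most $\alpha\|\Pi_{sa}\phi\|\,\|\Pi_{sa}\phi'\|$.
By the Cauchy--Schwarz inequality,
\begin{equation}
\|\psi_z-\psi_{z'}\|^2\le2\alpha\sqrt{q_z(s,a)\,q_{z'}(s,a)} .
\end{equation}

Choose $s$ and $a$ uniformly, and draw the other labels from the prior.
The events $z_s=0$ and $z_s\ne0$ both have prior probability $1/2$, so
\begin{equation}
\E\,q_z(s,a)\le\frac{2T}{nA},\qquad \E\,q_{z'}(s,a)\le\frac{2T}n .
\end{equation}
A second use of the Cauchy--Schwarz inequality gives
\begin{equation}
\E\|\psi_z-\psi_{z'}\|^2\le\frac{4\alpha T}{n\sqrt A}\le\frac1{16}.
\end{equation}

Under $z$, the output is independent of $a$, so it plays $a$ at $s$ with probability $1/A\le1/2$.
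Under $z'$, this probability is larger by at most $\E\|\psi_z-\psi_{z'}\|\le1/4$.
At a random state, the output therefore misses an existing better action with probability at least $\frac12\cdot\frac14$.
Each miss costs $\frac12\sin2\alpha$, so
\begin{equation}
\E[v_*(s_0)-v_{\hat\pi}(s_0)]\ge\frac{\sin2\alpha}{16}\ge\frac\alpha{4\pi}.
\end{equation}
Some $z$ attains at least this average, which proves the first claim.

For the second claim, interrupt the given agent before a uniformly random one of its $T$ episodes, measure the policy register, and output the result.
The expected error of this output is $\Reg(T)/T$, and the first claim applies to it.
\qed

\end{document}
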